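# ASYMPTOTICALLY MINIMAX NULLSPACE ESTIMATION FOR TALL MATRICES IN WELL-CONDITIONED COLORED GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nullspace of a deterministic $M\times N$ matrix of known rank is to be estimated in Gaussian noise, as $M\to\infty$ with $N$ and the Signal-to-Noise Ratio (SNR) fixed. The noise covariance is known and has eigenvalues bounded away from zero and infinity, but it is otherwise arbitrary. We determine the exact local minimax risk for bounded bowl-shaped losses. For any signal class of bounded power, and at all but countably many noise levels, it is the risk of the best method that compresses the data to a fixed number of rows and solves a linear least-squares problem. For signals with a given non-singular Gram matrix, and at every noise level, Gaussian priors are least favorable. The bound is then attained by one non-iterative randomized estimator, which does not need the Gram matrix. For two columns the bound is explicit, and it shows that Maximum Likelihood can lose a factor in variance proportional to the condition number of the noise.**

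## I. Introduction

Fitting a low-rank matrix to data with correlated errors leads to a weighted approximation problem, which is usually solved by an iterative search [2], [3]. Viberg and McKelvey [1] showed that the search can be avoided at high SNR. Their NullSpace Estimator (NSE) solves only linear equations, and it attains the Cramér-Rao Bound (CRB) for any known noise covariance. They left open the case where the number of rows $M$ is large and the SNR is fixed.

In that case every new row brings new unknowns, as in the problem of Neyman and Scott [4]. The NSE becomes inconsistent, the CRB is in general out of reach, and the usual argument for Maximum Likelihood (ML) no longer applies. For independent and identically distributed (i.i.d.) noise rows, the correct minimax bound was found by Nussbaum [5]. We know of no exact bound when the noise has unstructured correlations across both rows and columns.

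This paper gives the bound and an estimator that attains it. Throughout, the rank and the number of columns are fixed. The noise is Gaussian, with a known covariance whose eigenvalues stay in a fixed compact subset of $(0,\infty)$. Optimality refers to the local minimax risk of Section II-B.

Theorem 1 treats an arbitrary signal class of bounded power. At all but countably many noise levels, nothing is lost by compressing the rows and then applying a version of the NSE. Theorems 2 and 3 give an explicit compression, namely a Krylov space generated by the blocks of the noise covariance. The resulting estimator is asymptotically minimax at every noise level, simultaneously for every non-singular signal Gram matrix. Earlier work is discussed in Section V.

## II. Reduced Rank Modeling for Large $M$

The observed matrix $\mathbf Y\in\mathbb R^{M\times N}$ is

$$\mathbf Y=\mathbf X+\mathbf E,\qquad \operatorname{vec}(\mathbf E)\sim\mathcal N(\mathbf 0,\mathbf C),\qquad \mathbf C=\sigma^2\mathbf C_0. \tag{1}$$

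The integers $1\le r<N$ and the noise level $\sigma$ are fixed, and $M$ tends to infinity along any sequence. The only assumption on the known matrices $\mathbf C_0$ is that

$$c_0\mathbf I\le\mathbf C_0\le c_1\mathbf I \tag{2}$$

for positive constants that do not depend on $M$. Inequalities between symmetric matrices are in the semidefinite order. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

### A. Parameterization

As in [1], write

$$\mathbf X=\mathbf L\mathbf R,\qquad \mathbf R=[\mathbf I_r,\,-\mathbf N_1],\qquad \mathbf N=\begin{bmatrix}\mathbf N_1\\ \mathbf I_{N-r}\end{bmatrix}, \tag{3}$$

so that $\mathbf{XN}=\mathbf 0$. The parameter of interest is $\boldsymbol\eta=\operatorname{vec}(\mathbf N_1)\in\mathbb R^p$, where $p=r(N-r)$. The signal $\mathbf L\in\mathbb R^{M\times r}$ is deterministic and unknown, and we identify it with $\boldsymbol\ell=\operatorname{vec}(\mathbf L)$.

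For a trial value $\boldsymbol\eta_0$, define the following matrices, with $\mathbf R$ and $\mathbf N$ evaluated at $\boldsymbol\eta_0$:

$$\begin{aligned}\boldsymbol\Omega&=(\mathbf N^T\otimes\mathbf I)\mathbf C(\mathbf N\otimes\mathbf I), & \mathbf W&=\boldsymbol\Omega^{-1},\\ \mathbf G&=\{(\mathbf R\otimes\mathbf I)\mathbf C^{-1}(\mathbf R^T\otimes\mathbf I)\}^{-1}, & \mathbf F&=\mathbf G(\mathbf R\otimes\mathbf I)\mathbf C^{-1}.\end{aligned} \tag{4}$$

By (2), these matrices and $\mathbf G^{-1}$ are bounded and Lipschitz on bounded sets of $\boldsymbol\eta_0$, uniformly in $M$.

Let $\mathbf t=\mathbf F\operatorname{vec}(\mathbf Y)$ be the weighted least-squares estimate of $\boldsymbol\ell$, and let $\mathbf z=\mathbf W^{1/2}\operatorname{vec}(\mathbf{YN})$ be the whitened nullspace residual. Square roots are symmetric. The pair $(\mathbf t,\mathbf z)$ determines $\mathbf Y$. Since $\mathbf{RN}=\mathbf 0$, its two members are independent for every true value $\boldsymbol\eta$, and

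$$\mathbf t\sim\mathcal N(\boldsymbol\Phi(\boldsymbol\eta)\boldsymbol\ell,\mathbf G),\qquad \mathbf z\sim\mathcal N(\boldsymbol\Psi(\boldsymbol\ell)(\boldsymbol\eta_0-\boldsymbol\eta),\mathbf I), \tag{5}$$

where

$$\boldsymbol\Phi(\boldsymbol\eta)=\mathbf F(\mathbf R(\boldsymbol\eta)^T\otimes\mathbf I)=\mathbf I+O(\|\boldsymbol\eta-\boldsymbol\eta_0\|),\qquad \boldsymbol\Psi(\boldsymbol\ell)=\mathbf W^{1/2}(\mathbf I_{N-r}\otimes\mathbf L). \tag{6}$$

The CRB at $\boldsymbol\eta_0$ is $(\boldsymbol\Psi^T\boldsymbol\Psi)^{-1}$, see [1].

### B. The Local Minimax Risk

Let the loss $\phi:\mathbb R^p\to[0,1]$ be continuous and even, with convex sublevel sets, and let $\phi(\mathbf u)\to1$ as $\|\mathbf u\|\to\infty$. Truncated squared error is an example. For a standard Gaussian vector $\boldsymbol\xi$, put

$$\rho(\mathbf J)=\mathrm E\,\phi(\mathbf J^{-1/2}\boldsymbol\xi), \tag{7}$$

with $\rho(\mathbf J)=1$ for singular $\mathbf J\ge\mathbf 0$. The function $\rho$ is continuous, and hence uniformly continuous on bounded sets. It is non-increasing by Anderson's lemma [6, Lemma 8.5].

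A *signal class* is any sequence of non-empty sets $\mathcal L_M\subset\mathbb R^{M\times r}$ on which $\|\mathbf L\|_F^2/M$ is uniformly bounded. Let $\mathcal L_M^b$ consist of the matrices within Frobenius distance $b$ of $\mathcal L_M$. The local minimax risk at $\boldsymbol\eta_0$ is

$$\mathcal R(\sigma)=\lim_{b\to\infty}\limsup_{M\to\infty}\ \inf_{\hat{\boldsymbol\eta}}\ \sup_{\substack{\|\boldsymbol\eta-\boldsymbol\eta_0\|\le b/\sqrt M\\ \mathbf L\in\mathcal L_M^b}}\mathrm E\,\phi\big(\sqrt M(\hat{\boldsymbol\eta}-\boldsymbol\eta)\big). \tag{8}$$

Both parameters are thus perturbed by $O(M^{-1/2})$ per entry, in the root-mean-square sense. The infimum is over all estimators, including randomized ones. An estimator *attains* $\mathcal R(\sigma)$ if using it in place of the infimum leaves (8) unchanged.

## III. The Efficiency Bound

### A. Row Compression

For white noise and $\mathbf L^T\mathbf L/M\to\mathbf P$, the NSE converges to $(\mathbf P+\sigma^2\mathbf I)^{-1}\mathbf P\mathbf N_1$. The bias arises because the noise energy in the regressor grows as fast as the signal energy. This suggests keeping only a few linear combinations of the rows.

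Let $\mathbf U\in\mathbb R^{M\times n}$ have orthonormal columns, and put $\boldsymbol\Omega_{\mathbf U}=(\mathbf I\otimes\mathbf U^T)\boldsymbol\Omega(\mathbf I\otimes\mathbf U)$. For fixed $\mathbf U$, the inverse CRB for the data $\mathbf U^T\mathbf Y$, divided by $M$, is

$$\mathbf J(\mathbf U,\mathbf L)=\frac1M(\mathbf I\otimes\mathbf L^T\mathbf U)\boldsymbol\Omega_{\mathbf U}^{-1}(\mathbf I\otimes\mathbf U^T\mathbf L)=\frac1M\boldsymbol\Psi^T\boldsymbol\Pi_{\mathbf U}\boldsymbol\Psi. \tag{9}$$

Here $\boldsymbol\Psi=\boldsymbol\Psi(\boldsymbol\ell)$, and $\boldsymbol\Pi_{\mathbf U}$ is the orthogonal projection onto the range of $\boldsymbol\Omega^{1/2}(\mathbf I\otimes\mathbf U)$. Hence, whenever $\boldsymbol\Pi_{\mathbf U}\mathbf Z=\mathbf Z$,

$$M\mathbf J(\mathbf U,\mathbf L)\ge\boldsymbol\Psi^T\boldsymbol\Psi-(\boldsymbol\Psi-\mathbf Z)^T(\boldsymbol\Psi-\mathbf Z). \tag{10}$$

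The compression must be learned from the data, so we first split $\mathbf Y$. Let $(\alpha_1,\alpha_2,\alpha_3)=(\epsilon,\epsilon,1-2\epsilon)$ with $0<\epsilon<1/2$. Draw independent zero-mean Gaussian matrices $\mathbf V_i$ with covariances $\mathbf C/\alpha_i$, and set

$$\mathbf Y^{(i)}=\mathbf Y+\mathbf V_i-\textstyle\sum_j\alpha_j\mathbf V_j. \tag{11}$$

The cross-covariances vanish, so the $\mathbf Y^{(i)}$ are independent, with mean $\mathbf X$ and covariances $\mathbf C/\alpha_i$. A *compressed NSE* has three steps.

1. Form a pilot value $\tilde{\boldsymbol\eta}$ using only $\mathbf Y^{(1)}$. Evaluate $\mathbf N$, $\mathbf F$ and $\boldsymbol\Omega$ at $\tilde{\boldsymbol\eta}$.
2. Compute $\mathbf t=\mathbf F\operatorname{vec}(\mathbf Y^{(3)})$, and choose $\mathbf U$ from $\mathbf t$, possibly with independent randomization.
3. Let $\mathbf Y_1^{(2)}$ contain the first $r$ columns of $\mathbf Y^{(2)}$. With $\hat{\mathbf A}=\boldsymbol\Omega_{\mathbf U}^{-1/2}(\mathbf I\otimes\mathbf U^T\mathbf Y_1^{(2)})$, return

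$$\hat{\boldsymbol\eta}=\tilde{\boldsymbol\eta}-\hat{\mathbf A}^+\boldsymbol\Omega_{\mathbf U}^{-1/2}\operatorname{vec}(\mathbf U^T\mathbf Y^{(3)}\mathbf N). \tag{12}$$

Put $\mathbf A=\boldsymbol\Omega_{\mathbf U}^{-1/2}(\mathbf I\otimes\mathbf U^T\mathbf L)$ and $\boldsymbol\Delta=\hat{\mathbf A}-\mathbf A$. If $\hat{\mathbf A}$ has full column rank, then

$$\hat{\boldsymbol\eta}-\boldsymbol\eta=\hat{\mathbf A}^+\boldsymbol\Delta(\tilde{\boldsymbol\eta}-\boldsymbol\eta)-(1-2\epsilon)^{-1/2}\hat{\mathbf A}^+\boldsymbol\xi. \tag{13}$$

By the independence in (5), $\boldsymbol\xi$ is standard Gaussian given $(\mathbf Y^{(1)},\mathbf Y^{(2)},\mathbf t,\mathbf U)$. Moreover, $\mathbf U$ is independent of $\mathbf Y^{(2)}$. If it has at most $n$ columns, then $\mathrm E\|\boldsymbol\Delta\|_F^2=O(n/\epsilon)$.

### B. A Lower Bound

The next lemma says that the CRB should be evaluated at the posterior mean of the signal. Call a sequence of Gaussian priors $\mathcal N(\mathbf m,\boldsymbol\Gamma)$ *regular* if $\|\mathbf m\|^2=O(M)$ and $\|\boldsymbol\Gamma\|=O(1)$. Under such priors, a quadratic form with a bounded matrix has variance $O(M)$.

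*Lemma 1:* Assume (1)–(3). Give $\boldsymbol\ell$ a sequence of priors under which its distance to $\mathcal L_M$ is $O_p(1)$. Suppose that the priors are regular Gaussian, or are supported in a ball of radius $O(\sqrt M)$. Let $\mathbf s\mid\boldsymbol\ell\sim\mathcal N(\boldsymbol\ell,a_M\mathbf G)$ with $0<a_M\le1$, and suppose that

$$\mathrm E\|\operatorname{Cov}(\boldsymbol\ell\mid\mathbf s)\|_F^2=o(M^2).$$

Put $\hat{\boldsymbol\ell}=\mathrm E[\boldsymbol\ell\mid\mathbf s]$ and $\hat{\mathbf J}=\boldsymbol\Psi(\hat{\boldsymbol\ell})^T\boldsymbol\Psi(\hat{\boldsymbol\ell})/M$. Then $\mathcal R(\sigma)\ge\limsup_M\mathrm E\,\rho(\hat{\mathbf J})$.

*Proof:* See Appendix A.

### C. Arbitrary Signal Classes

Consider the problem of choosing a compression with $n_0=r(N-r)^2$ columns from one observation $\mathbf t\sim\mathcal N(\boldsymbol\ell,\mathbf G)$. Its value is

$$\mathcal V(\sigma)=\lim_{b\to\infty}\limsup_{M\to\infty}\ \inf_{\mathbf U(\cdot)}\ \sup_{\mathbf L\in\mathcal L_M^b}\mathrm E\,\rho\big(\mathbf J(\mathbf U(\mathbf t),\mathbf L)\big). \tag{14}$$

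Randomized rules are allowed, and $\mathbf G$ and $\mathbf J$ are evaluated at $(\boldsymbol\eta_0,\sigma)$.

*Theorem 1:* Assume (1)–(3), and let the loss and the signal class be as in Section II-B. Whenever $0<\sigma'<\sigma<\sigma''$,

$$\mathcal V(\sigma')\le\mathcal R(\sigma)\le\mathcal V(\sigma''), \tag{15}$$

and the upper bound is achieved by compressed NSEs. In particular, $\mathcal R(\sigma)=\mathcal V(\sigma)$ for all but countably many $\sigma$.

*Proof:* See Appendix B.

**Remark 1** The class need not be convex or symmetric. It may consist of sparse, band-limited or finite-alphabet signals, enlarged as in (8). In this generality the compression rule depends on the class, the loss and the local neighborhood, and we make no claim about its cost. The estimator of the next section needs none of this information. □

## IV. The Krylov Nullspace Estimator

Let $\mathbf C_{ij}\in\mathbb R^{M\times M}$ be the cross-covariance of columns $i$ and $j$ of $\mathbf E$. A *word* of length $k$ is a product of $k$ such blocks. The empty word is $\mathbf I_M$.

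The Krylov NSE (KNSE) is the compressed NSE with $\epsilon=M^{-1/8}/4$ and the following two choices. For the pilot, form

$$\hat{\mathbf S}=\frac1M\Big(\mathbf Y^{(1)T}\mathbf Y^{(1)}-\epsilon^{-1}[\operatorname{Tr}\mathbf C_{ij}]_{i,j}\Big),$$

partition it after $r$ rows and columns, and take $\tilde{\boldsymbol\eta}=-\operatorname{vec}(\hat{\mathbf S}_{11}^+\hat{\mathbf S}_{12})$. For the compression, let $\mathbf t_1,\dots,\mathbf t_r$ be the columns of the matrix $\mathbf T$ with $\operatorname{vec}(\mathbf T)=\mathbf t$. Take $\mathbf U$ to be an orthonormal basis of

$$\operatorname{span}\{\mathbf B\mathbf t_j:\ j\le r,\ \mathbf B\text{ a word of length at most }k_M\},\qquad k_M=\Big\lfloor\frac{\log M}{4\log N}\Big\rfloor. \tag{16}$$

This space has dimension at most $2rN^{2k_M}\le2r\sqrt M$.

### A. Performance Analysis

Consider any sequence of true parameters such that, for positive constants $c_2$ and $c_3$,

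$$\boldsymbol\eta\to\boldsymbol\eta_0,\qquad c_2\mathbf I\le\mathbf L^T\mathbf L/M\le c_3\mathbf I. \tag{17}$$

The matrix $\hat{\mathbf S}$ is unbiased for $\mathbf X^T\mathbf X/M$, and its entries have variance $O(\epsilon^{-2}M^{-1})$. Thus $\tilde{\boldsymbol\eta}-\boldsymbol\eta=O_p(M^{-3/8})$. Since $\mathbf F$ is Lipschitz in its argument,

$$\mathbf t=\boldsymbol\ell+\mathbf n+o_p(\sqrt M),\qquad\mathbf n\sim\mathcal N(\mathbf 0,\mathbf G), \tag{18}$$

where the remainder is measured in Euclidean norm. Here and below, $\mathbf G$ and $\mathbf J=\mathbf J(\mathbf U,\mathbf L)$ are evaluated at $\boldsymbol\eta_0$.

By (18), $\mathbf T^T\mathbf L=\mathbf L^T\mathbf L+o_p(M)$, and $\|\mathbf T\|/\sqrt M$ is below a constant with probability tending to one. Also $\mathbf T^T\mathbf L=\mathbf T^T\mathbf U\mathbf U^T\mathbf L$. With probability tending to one, the smallest singular value of $\mathbf U^T\mathbf L/\sqrt M$ therefore exceeds a positive constant, and so does $\lambda_{\min}(\mathbf J)$.

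Next, $\|\boldsymbol\Delta\|=O_p(M^{5/16})$. It follows that $\hat{\mathbf A}^T\hat{\mathbf A}/M=\mathbf J+o_p(1)$, and that $\sqrt M$ times the first term of (13) is $O_p(M^{-1/16})$. Conditionally, $\sqrt M(\hat{\boldsymbol\eta}-\boldsymbol\eta)$ is thus Gaussian with mean $o_p(1)$ and covariance $\mathbf J^{-1}+o_p(1)$. This establishes the following result.

*Theorem 2:* Under (1)–(3) and (17), the KNSE satisfies

$$(\hat{\mathbf A}^T\hat{\mathbf A})^{1/2}(\hat{\boldsymbol\eta}-\boldsymbol\eta)\to\mathcal N(\mathbf 0,\mathbf I_p)$$

in distribution. For any loss as in Section II-B, its risk is $\mathrm E\,\rho(\mathbf J(\mathbf U,\mathbf L))+o(1)$.

### B. Asymptotic Optimality

Under the prior $\mathcal N(\mathbf m,\boldsymbol\Gamma)$, the posterior mean given $\mathbf t\sim\mathcal N(\boldsymbol\ell,\mathbf G)$ is the output of a Wiener filter. Define

$$\mathbf J_G(\mathbf m,\boldsymbol\Gamma)=\frac1M\mathrm E\big[\boldsymbol\Psi(\hat{\boldsymbol\ell})^T\boldsymbol\Psi(\hat{\boldsymbol\ell})\big],\qquad \hat{\boldsymbol\ell}\sim\mathcal N\big(\mathbf m,\ \boldsymbol\Gamma(\boldsymbol\Gamma+\mathbf G)^{-1}\boldsymbol\Gamma\big). \tag{19}$$

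*Theorem 3:* Assume (1)–(3), and let the loss be as in Section II-B. The following statements hold for every $\sigma>0$ and every $\boldsymbol\eta_0$.

(a) Let $\mathbf P>\mathbf 0$ and $\mathcal L_M=\{\mathbf L:\mathbf L^T\mathbf L=M\mathbf P\}$. Then

$$\mathcal R(\sigma)=\lim_{\beta\to\infty}\limsup_{M\to\infty}\ \max_{\mathbf m,\boldsymbol\Gamma}\ \rho\big(\mathbf J_G(\mathbf m,\boldsymbol\Gamma)\big), \tag{20}$$

where the maximum is over Gaussian priors with $\mathbf 0\le\boldsymbol\Gamma\le\beta\mathbf I$ and $\mathrm E[\mathbf L^T\mathbf L]=M\mathbf P$. The KNSE attains this risk.

(b) Let $\mathbf L_M$ be any sequence of signals satisfying (17). Fix $k\ge0$ and $\gamma>0$. Let $\mathcal L_M$ consist of all $\mathbf L$ such that

$$\|\mathbf L^T\mathbf B\mathbf L-\mathbf L_M^T\mathbf B\mathbf L_M\|\le\gamma M\quad\text{for all words }\mathbf B\text{ of length at most }k.$$

Then the upper limit of the risk of the KNSE at $(\boldsymbol\eta_0,\mathbf L_M)$ is at most $\mathcal R(\sigma)$.

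*Proof:* See Appendix C.

Part (b) shows that the KNSE also adapts to the individual signal. No estimator can improve on it uniformly over the signals that have nearly the same statistics $\mathbf L^T\mathbf B\mathbf L$.

For two columns, (20) reduces to a scalar maximization. The matrices $\mathbf W$ and $\mathbf G$ are then $M\times M$, and they need not commute.

*Corollary 1:* In Theorem 3(a), let $N=2$, $r=1$ and $\mathbf P=P$. Then $\mathcal R(\sigma)=\rho(\liminf_M J_M^*)$, where $\mathbf W_\lambda=\mathbf W-\lambda\mathbf I$ and

$$J_M^*=\max_{0\le\lambda\le\lambda_{\min}(\mathbf W)}\Big\{\lambda P-\frac1M\operatorname{Tr}[(\mathbf W+\mathbf W_\lambda)\mathbf G]+\frac2M\big\|\mathbf W_\lambda^{1/2}\mathbf G\mathbf W^{1/2}\big\|_*\Big\}. \tag{21}$$

*Proof:* Put $\boldsymbol\Sigma=\boldsymbol\Gamma+\mathbf G$. The constraint $\|\mathbf m\|^2+\operatorname{Tr}\boldsymbol\Gamma=MP$ gives

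$$M(J_G-\lambda P)=\mathbf m^T\mathbf W_\lambda\mathbf m+\|\mathbf W_\lambda^{1/2}\boldsymbol\Sigma^{1/2}\|_F^2+\|\boldsymbol\Sigma^{-1/2}\mathbf G\mathbf W^{1/2}\|_F^2-\operatorname{Tr}[(\mathbf W+\mathbf W_\lambda)\mathbf G].$$

The two squared norms sum to at least twice the nuclear norm in (21), so $J_G\ge J_M^*$. For $\lambda<\lambda_{\min}(\mathbf W)$, this norm inequality is an equality at

$$\boldsymbol\Sigma_\lambda=\mathbf W_\lambda^{-1/2}\big(\mathbf W_\lambda^{1/2}\mathbf G\mathbf W\mathbf G\mathbf W_\lambda^{1/2}\big)^{1/2}\mathbf W_\lambda^{-1/2}.$$

We have $\boldsymbol\Sigma_0=\mathbf G$. Also $\boldsymbol\Sigma_\lambda\ge\mathbf G$, because $\mathbf W\ge\mathbf W_\lambda$ and the square root is operator monotone.

Fix a small $\gamma>0$. Increase $\lambda$ from zero until $\operatorname{Tr}(\boldsymbol\Sigma_\lambda-\mathbf G)=MP$ or $\lambda=\lambda_{\min}(\mathbf W)-\gamma$. Take $\boldsymbol\Gamma=\boldsymbol\Sigma_\lambda-\mathbf G$. Place any remaining power in $\mathbf m$, along an eigenvector of $\mathbf W$ for its smallest eigenvalue. Then $\|\boldsymbol\Gamma\|=O(1/\gamma)$ and $J_G\le J_M^*+\gamma P$. Letting $\gamma\to0$ proves the claim. □

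### C. Computational Cost

For fixed $N$ and $r$, generating (11) and computing $\mathbf t$ take $O(M^3)$ flops. The basis $\mathbf U$ and the matrix $\boldsymbol\Omega_{\mathbf U}$ take $O(M^{5/2})$ flops, and (12) is a least-squares problem with $O(\sqrt M)$ equations. The total is of the same order in $M$ as for the method of [1], and no non-linear search is involved.

## V. Relation to Previous Work

The linear parameterization of the nullspace and the weighting $\mathbf W$ are taken from [1]. The closest earlier minimax result is [5], which assumes i.i.d. noise rows. A related bound for invariant procedures is given in [7]. Both use a rotational symmetry among the rows, which a general $\mathbf C$ does not have. Semiparametric bounds for independent rows are given in [8] for random signals, and in [9] for deterministic nuisance parameters and permutation-invariant estimators. Theorem 1 requires neither independence nor symmetry.

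For heterogeneous noise, [10] proves consistency of element-wise weighted total least squares, and [11] derives the limit law of the corresponding continuously updated estimator under many weak moment conditions. The optimal weighting of a fixed set of moment vectors for subspace estimation is found in [12]. These results concern particular families of estimators. In [13], exact Bayes risks are obtained in a different regime, with both dimensions growing and a separable noise covariance. The inefficiency of deterministic ML for large samples is known in other models [4], [14].

Several ideas used here are borrowed. Correlating the residual with an estimate of the nuisance parameter, computed from its sufficient statistic, is Lindsay's conditional score method [15]. The construction (11) is Gaussian data fission [16]. The pairing of linear filters with Gaussian least favorable priors goes back to Pinsker [17]. Making the posterior covariance small by a slight change of noise level is an argument from stochastic localization [18], [19]. To our knowledge, the equivalence (15), the Krylov compression with its optimality, and the bounds (20) and (21) for general $\mathbf C$ are new.

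## VI. Numerical Examples

The values below are computed from the formulas, and no simulation is involved. In both examples, $N=2$ and $r=1$.

**Example 1** *White noise*

Let $\mathbf C=\sigma^2\mathbf I$. Then $\mathbf W=w\mathbf I$ and $\mathbf G=g\mathbf I$, with $1/w=\sigma^2(1+\eta_0^2)$ and $g=\sigma^2/(1+\eta_0^2)$. Formula (21) gives

$$J^*=\max_{0\le\lambda\le w}\big\{\lambda P-g(\sqrt w-\sqrt{w-\lambda})^2\big\}=\frac{wP^2}{P+g}.$$

The minimax variance is $1+g/P$ times the CRB. This is the familiar variance of total least squares, in agreement with [5].

**Example 2** *Two groups of rows*

Let $\eta_0=0$ and $P=1$, and let $M$ be even. All noise entries are independent with unit variance, except that the second column has variance $1/\kappa\le1$ in the last $M/2$ rows. The condition number of $\mathbf C$ is $\kappa$. Here $\mathbf G=\mathbf I$, and $\mathbf W$ is diagonal with entries $w_i\in\{1,\kappa\}$, so

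$$J^*=\max_{0\le\lambda\le1}\Big\{\lambda-\tfrac12(1-\sqrt{1-\lambda})^2-\tfrac12(\sqrt\kappa-\sqrt{\kappa-\lambda})^2\Big\}.$$

Taking $\lambda=3/4$ gives $J^*\ge1/2$, and dropping the last term gives $J^*\le2/3$. The worst-case asymptotic variance of $\sqrt M(\hat\eta-\eta)$ for the KNSE thus lies between $1.5$ and $2$ for every $\kappa$.

Now let the signal equal $\sqrt2$ in the first $M/2$ rows and zero in the others. The ML estimator minimizes

$$\frac1M\sum_i\frac{(Y_{i2}+\eta Y_{i1})^2}{1/w_i+\eta^2}.$$

Pairing rows $i$ and $i+M/2$ makes this an i.i.d. average. Its mean is $1+\eta^2/(1+\eta^2)$, which has a unique minimum at zero on the compactified line, with second derivative $2$. The derivative of the criterion at zero has variance $2(\kappa+3)/M$. Standard M-estimation theory [6, Theorems 5.7 and 5.23] then gives the asymptotic variance $(\kappa+3)/2$.

The globally optimal weighted low-rank approximation therefore loses a factor of at least $(\kappa+3)/4$. For $\kappa=100$, its normalized variance is $51.5$. The worst case for the KNSE is $1.50$, as the choice $\lambda=8/9$ shows. The gap is about 15 dB.

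## VII. Conclusions

We have determined the local minimax risk of nullspace estimation for a growing number of rows, in Gaussian noise with any known covariance satisfying (2). At all but countably many noise levels, row compression followed by linear least squares is optimal for every signal class of bounded power. For signals with a given non-singular Gram matrix, one Krylov compression is optimal at every noise level.

The results give no rate of convergence, and the Krylov depth grows only logarithmically with $M$. Non-Gaussian noise, a growing number of columns, and clutter whose eigenvalues grow with $M$ are not covered.

## Appendix

### A. Proof of Lemma 1

Fix $\gamma>0$, and draw $\mathbf h\sim\mathcal N(\mathbf 0,\gamma^{-1}\mathbf I_p)$ independently of $\boldsymbol\ell$. Take the true parameters to be

$$\boldsymbol\eta=\boldsymbol\eta_0+\mathbf h/\sqrt M,\qquad\boldsymbol\ell_{\mathbf h}=\boldsymbol\Phi(\boldsymbol\eta)^{-1}\boldsymbol\ell.$$

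For each $\mathbf h$ the inverse exists when $M$ is large. Where it does not, put $\boldsymbol\ell_{\mathbf h}=\boldsymbol\ell$. By (6), $\|\boldsymbol\ell_{\mathbf h}-\boldsymbol\ell\|=O_p(1)$. The probability of falling outside the parameter set in (8) therefore vanishes as $M\to\infty$ and then $b\to\infty$. Since the loss is bounded, $\mathcal R(\sigma)$ is at least the upper limit of the Bayes risk.

By construction, $\mathbf t\sim\mathcal N(\boldsymbol\ell,\mathbf G)$, which does not depend on $\mathbf h$. Realize $\mathbf t$ as $\mathbf s$ plus independent noise, and reveal $\mathbf s$ to the estimator. This cannot increase the Bayes risk, and $(\mathbf s,\mathbf z)$ is then sufficient.

Fix $\mathbf h$. The mean of $\mathbf z$ is $-\boldsymbol\Psi(\boldsymbol\ell_{\mathbf h})\mathbf h/\sqrt M$. Replacing $\boldsymbol\ell_{\mathbf h}$ by $\boldsymbol\ell$ changes it by $o_p(1)$ in norm, and hence changes the joint law by $o(1)$ in total variation. After this replacement, the law of $\mathbf z$ given $\mathbf s$ is a mixture of the laws $\mathcal N(\boldsymbol\mu+\mathbf v,\mathbf I)$, where

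$$\boldsymbol\mu=-\boldsymbol\Psi(\hat{\boldsymbol\ell})\mathbf h/\sqrt M,\qquad\mathbf v=-\boldsymbol\Psi(\boldsymbol\ell-\hat{\boldsymbol\ell})\mathbf h/\sqrt M.$$

Given $\mathbf s$, the vector $\mathbf v$ has mean zero. By hypothesis, its conditional covariance $\boldsymbol\Sigma_v$ satisfies $\mathrm E\|\boldsymbol\Sigma_v\|_F^2\to0$.

The chi-square divergence of the mixture from $\mathcal N(\boldsymbol\mu,\mathbf I)$ equals $\mathrm E[\exp(\mathbf v^T\mathbf v')\mid\mathbf s]-1$, where $\mathbf v'$ is a conditionally independent copy of $\mathbf v$. For a prior of bounded support, $\mathbf v^T\mathbf v'$ is bounded and has conditional mean zero. The divergence is then at most a constant times $\mathrm E[(\mathbf v^T\mathbf v')^2\mid\mathbf s]=\|\boldsymbol\Sigma_v\|_F^2$. For a Gaussian prior it equals $\det(\mathbf I-\boldsymbol\Sigma_v^2)^{-1/2}-1$. In both cases it tends to zero in probability.

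By dominated convergence in $\mathbf h$, the Bayes risk is within $o(1)$ of that in the linear model $\mathbf z\sim\mathcal N(\boldsymbol\mu,\mathbf I)$. In that model the posterior of $\mathbf h$ is Gaussian with covariance $(\hat{\mathbf J}+\gamma\mathbf I)^{-1}$. By Anderson's lemma, the Bayes risk is $\mathrm E\,\rho(\hat{\mathbf J}+\gamma\mathbf I)$. Since $\hat{\mathbf J}=O_p(1)$, letting $\gamma\to0$ completes the proof. □

### B. Proof of Theorem 1

*Upper bound.* Fix $b$. Use the compressed NSE with $\tilde{\boldsymbol\eta}=\boldsymbol\eta_0$ and $1-2\epsilon=(\sigma/\sigma'')^2$, so that $\mathbf Y^{(3)}$ has noise level $\sigma''$. By (6), the mean $\boldsymbol\ell'$ of $\mathbf t$ is within $O(1)$ of $\boldsymbol\ell$. It therefore lies in $\mathcal L_M^{b'}$ for a fixed $b'$. Choose a rule $\mathbf U(\cdot)$ within $1/M$ of the infimum in (14) for $(\sigma'',b')$.

Let $\mathbf J''$ denote $\mathbf J(\mathbf U,\mathbf L')$ at noise level $\sigma''$. Since $\boldsymbol\Delta=O_p(1)$,

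$$(1-2\epsilon)\hat{\mathbf A}^T\hat{\mathbf A}/M=\mathbf J''+o_p(1),$$

uniformly over the parameter set. Fix $\gamma>0$. On the event $\lambda_{\min}(\mathbf J'')\ge\gamma$, equation (13) shows that the conditional risk is $\rho(\mathbf J'')+o_p(1)$. On the complement the risk is at most one, while $\mathbf J''$ is bounded and within $\gamma$ of a singular matrix. There $\rho(\mathbf J'')$ tends to one uniformly as $\gamma\to0$. Taking expectations and passing to the limits gives $\mathcal R(\sigma)\le\mathcal V(\sigma'')$.

*Lower bound.* Fix $b$, and let $v_M$ be the inf-sup in (14) at noise level $\sigma'$. We use the following minimax theorem [20, §§43, 46]. For a dominated model, a compact metric action space and a bounded loss that is continuous in the action, the minimax risk over randomized rules is the supremum of the Bayes risks over finitely supported priors. Hence there is a prior on $\mathcal L_M^b$ under which every compression rule has average risk at least $v_M-1/M$.

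Under this prior, put $\mathbf x=(\mathbf G/\sigma^2)^{-1/2}\boldsymbol\ell$ and $\mathbf x_u=\mathbf x+u^{-1/2}\boldsymbol\xi$. For bounded $\mathbf x$, the localization identity [18], [19] reads

$$\frac{d}{du}\mathrm E\operatorname{Tr}\operatorname{Cov}(\mathbf x\mid\mathbf x_u)=-\mathrm E\|\operatorname{Cov}(\mathbf x\mid\mathbf x_u)\|_F^2.$$

The trace is non-negative and $O(M)$. Integrating over $[\sigma^{-2},\sigma'^{-2}]$ shows that the right-hand side is $O(M)$ in magnitude at some point of this interval. Thus there is $a_M\in[(\sigma'/\sigma)^2,1]$ such that the observation $\mathbf s\sim\mathcal N(\boldsymbol\ell,a_M\mathbf G)$ satisfies

$$\mathrm E\|\operatorname{Cov}(\boldsymbol\ell\mid\mathbf s)\|_F^2=O(M). \tag{22}$$

Lemma 1 now gives $\mathcal R(\sigma)\ge\limsup\mathrm E\,\rho(\hat{\mathbf J})$.

An observer at noise level $\sigma'$ can simulate $\mathbf s$ by adding noise. Let this observer choose $\mathbf U$ so that its range contains the columns of all the matrices $\mathbf W_{ij}\hat{\mathbf L}$, where $\mathbf W_{ij}$ are the $M\times M$ blocks of $\mathbf W$. There are $n_0$ such columns. Then $\hat{\boldsymbol\Psi}=\boldsymbol\Psi(\hat{\boldsymbol\ell})=\boldsymbol\Omega^{1/2}\mathbf W(\mathbf I\otimes\hat{\mathbf L})$ is fixed by $\boldsymbol\Pi_{\mathbf U}$. At noise level $\sigma$, (10) gives

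$$M\mathbf J(\mathbf U,\mathbf L)\ge M\hat{\mathbf J}+\hat{\boldsymbol\Psi}^T\boldsymbol\Psi(\boldsymbol\ell-\hat{\boldsymbol\ell})+\boldsymbol\Psi(\boldsymbol\ell-\hat{\boldsymbol\ell})^T\hat{\boldsymbol\Psi}.$$

Each entry of the last two terms has conditional mean zero and conditional variance $O(M)\|\operatorname{Cov}(\boldsymbol\ell\mid\mathbf s)\|$. By (22), these terms are $O_p(M^{3/4})$. Lowering the noise level in (9) to $\sigma'$ only increases $\mathbf J$. Consequently $v_M\le\mathrm E\,\rho(\hat{\mathbf J})+o(1)$, and $\mathcal V(\sigma')\le\mathcal R(\sigma)$ follows.

Finally, (15) shows that $\mathcal V$ is non-decreasing. It has at most countably many discontinuities, and $\mathcal R=\mathcal V$ at every other point. □

### C. Proof of Theorem 3

The main step is to construct, from a deterministic signal, a Gaussian prior that has the same second-order statistics and offers no more information than the KNSE extracts.

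*Lemma 2:* Let the true parameters $(\boldsymbol\eta,\mathbf L_M)$ satisfy (17). Every subsequence has a further subsequence along which the following holds. For every $\gamma>0$ there are regular Gaussian priors $\mathcal N(\mathbf m,\boldsymbol\Gamma)$ such that

(i) $\limsup_M\|\mathrm E[\mathbf L^T\mathbf B\mathbf L]-\mathbf L_M^T\mathbf B\mathbf L_M\|/M\le\gamma\sup_M\|\mathbf B\|$ for every word $\mathbf B$;

(ii) the compression of the KNSE satisfies $\mathbf J(\mathbf U,\mathbf L_M)\ge\mathbf J_G(\mathbf m,\boldsymbol\Gamma)-\gamma\mathbf I$ with probability tending to one.

*Proof:* Write $\boldsymbol\ell=\operatorname{vec}(\mathbf L_M)$.

*Step 1: The algebra of filters.* Consider sequences, indexed by $M$, of $Mr\times Mr$ matrices whose $M\times M$ blocks are fixed complex linear combinations of words. Let $\mathfrak A$ be their closure in the norm $\sup_M\|\cdot\|$. Since $\mathbf C_{ij}^T=\mathbf C_{ji}$, this is a separable unital $C^*$-algebra. It is closed under entrywise conjugation.

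The function $1/x$ is a uniform limit of polynomials on compact subsets of $(0,\infty)$. By (2), it follows that $\mathbf G\in\mathfrak A$ and that the blocks of $\mathbf W$ are uniform limits of combinations of words. Each entry of $\boldsymbol\Psi(\mathbf x)^T\boldsymbol\Psi(\mathbf x)$ is therefore of the form $\mathbf x^T\mathbf K\mathbf x$ with a real $\mathbf K\in\mathfrak A$.

By separability, we may pass to a subsequence on which

$$\tau(\mathbf K)=\lim\operatorname{Tr}(\mathbf K)/M,\qquad\omega(\mathbf K)=\lim\boldsymbol\ell^T\mathbf K\boldsymbol\ell/M$$

exist for all $\mathbf K\in\mathfrak A$. Both are bounded positive functionals, and $\tau$ is a trace.

*Step 2: Lebesgue decomposition.* We claim that for each $\delta\in(0,1)$ there are real $\boldsymbol\Gamma,\mathbf D\in\mathfrak A$, with $\boldsymbol\Gamma\ge\mathbf 0$ and $\mathbf 0\le\mathbf D\le\mathbf I$, such that

$$\tau(\mathbf D)(1+\|\boldsymbol\Gamma\|)\le\delta,\qquad|\omega(\mathbf K(\mathbf I-\mathbf D))-\tau(\mathbf K\boldsymbol\Gamma)|\le\delta\|\mathbf K\| \tag{23}$$

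for all real $\mathbf K\in\mathfrak A$. We use three standard facts [21, Sections II.4, III.2 and V.2].

- The bidual $\mathfrak A^{**}$ is a von Neumann algebra, and bounded positive functionals and traces extend normally to it.
- The positive contractions of $\mathfrak A$ are $\sigma$-strongly dense in those of $\mathfrak A^{**}$ (Kaplansky's theorem).
- The support $e$ of a finite normal trace $\tau$ is a central projection. Every positive normal functional on $\mathfrak A^{**}e$ is a norm limit of functionals $\tau(\,\cdot\,\boldsymbol\Gamma)$ with bounded $\boldsymbol\Gamma\ge\mathbf 0$.

By the third fact, we can choose $\boldsymbol\Gamma\ge\mathbf 0$ with $\|\omega(\,\cdot\,e)-\tau(\,\cdot\,\boldsymbol\Gamma)\|<\delta/2$. By the second fact and the Cauchy-Schwarz inequality, $\boldsymbol\Gamma$ may be taken in $\mathfrak A$. Next, let positive contractions $\mathbf D\in\mathfrak A$ approach $\mathbf I-e$ in the $\sigma$-strong topology. Then $\tau(\mathbf D)\to0$, and

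$$|\omega(\mathbf K(\mathbf I-\mathbf D-e))|^2\le\|\mathbf K\|^2\,\omega(\mathbf I)\,\omega\big((\mathbf I-\mathbf D-e)^2\big),$$

where the last factor tends to zero. This gives (23) with complex $\boldsymbol\Gamma$ and $\mathbf D$. Taking entrywise real parts preserves all the stated properties when $\mathbf K$ is real.

*Step 3: The prior.* Put $\mathbf m=\mathbf D\boldsymbol\ell$ and $\mathbf q=\boldsymbol\ell-\mathbf m$. The priors $\mathcal N(\mathbf m,\boldsymbol\Gamma)$ are regular. Apply (23) to $\mathbf{DK}$ and to $(\mathbf I-\mathbf D)\mathbf K$, and use $|\tau(\mathbf{DK}\boldsymbol\Gamma)|\le\tau(\mathbf D)\|\mathbf K\|\|\boldsymbol\Gamma\|$. For real $\mathbf K\in\mathfrak A$, this gives

$$\lim\frac{|\mathbf m^T\mathbf K\mathbf q|}{M}\le2\delta\|\mathbf K\|,\qquad\lim\frac{|\mathbf q^T\mathbf K\mathbf q-\operatorname{Tr}(\mathbf K\boldsymbol\Gamma)|}{M}\le2\delta\|\mathbf K\|. \tag{24}$$

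Hence

$$\lim\frac1M\big|\boldsymbol\ell^T\mathbf K\boldsymbol\ell-\mathbf m^T\mathbf K\mathbf m-\operatorname{Tr}(\mathbf K\boldsymbol\Gamma)\big|\le6\delta\|\mathbf K\|. \tag{25}$$

Let $\mathbf K$ have $\mathbf B$ as its only non-zero block. Then (25) proves (i) once $6r\delta\le\gamma$.

*Step 4: The information.* Let $\mathbf H=\boldsymbol\Gamma(\boldsymbol\Gamma+\mathbf G)^{-1}=\mathbf I-\mathbf G(\boldsymbol\Gamma+\mathbf G)^{-1}$. This filter belongs to $\mathfrak A$, and $\|\mathbf H\|\le1+\|\mathbf G\|\|\mathbf G^{-1}\|$. The constants in the $O(\cdot)$ terms below therefore do not depend on $\boldsymbol\Gamma$ or $\delta$. Define

$$\mathbf f=\mathbf D\mathbf t+\mathbf H(\mathbf I-\mathbf D)\mathbf t.$$

By (18),

$$\boldsymbol\ell-\mathbf f=(\mathbf I-\mathbf H)\mathbf q-\mathbf H\mathbf n-(\mathbf I-\mathbf H)\mathbf D\mathbf n+o_p(\sqrt M).$$

The first bound in (23) gives $\|\mathbf D\mathbf n\|^2/M=O(\delta)+o_p(1)$. Quadratic forms in $\mathbf n$ concentrate at their means, and cross terms between $\mathbf q$ and $\mathbf n$ are $O_p(\sqrt M)$. Moreover,

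$$(\mathbf I-\mathbf H)\boldsymbol\Gamma(\mathbf I-\mathbf H)^T+\mathbf H\mathbf G\mathbf H^T=\boldsymbol\Gamma-\mathbf H\boldsymbol\Gamma.$$

Let $\mathbf K$ represent an entry of $\boldsymbol\Psi^T\boldsymbol\Psi$. Together with (24), these facts give

$$\frac1M(\boldsymbol\ell-\mathbf f)^T\mathbf K(\boldsymbol\ell-\mathbf f)=\frac1M\operatorname{Tr}[\mathbf K(\boldsymbol\Gamma-\mathbf H\boldsymbol\Gamma)]+O(\sqrt\delta)+o_p(1).$$

Subtract this from $\boldsymbol\ell^T\mathbf K\boldsymbol\ell/M$, and use (25) and (19). The result is

$$\frac1M\big\{\boldsymbol\Psi(\boldsymbol\ell)^T\boldsymbol\Psi(\boldsymbol\ell)-\boldsymbol\Psi(\boldsymbol\ell-\mathbf f)^T\boldsymbol\Psi(\boldsymbol\ell-\mathbf f)\big\}=\mathbf J_G(\mathbf m,\boldsymbol\Gamma)+O(\sqrt\delta)+o_p(1). \tag{26}$$

Each length-$M$ block of each column of $\boldsymbol\Omega^{-1/2}\boldsymbol\Psi(\mathbf f)$ has the form $\sum_j\mathbf B_j\mathbf t_j$, where the $\mathbf B_j$ are uniform limits of real combinations of words. Approximate them within $\delta$ using words of some fixed maximal length. Since $k_M\to\infty$, the approximating vectors eventually lie in the space (16). Thus there is $\mathbf Z$ with $\boldsymbol\Pi_{\mathbf U}\mathbf Z=\mathbf Z$ and $\|\mathbf Z-\boldsymbol\Psi(\mathbf f)\|=O(\delta\|\mathbf t\|)$. For small $\delta$, (10) and (26) now give (ii). □

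We can now prove the theorem. Regular Gaussian priors satisfy the covariance condition of Lemma 1 with $a_M=1$, since the posterior covariance is at most $\mathbf G$. They also satisfy $\hat{\mathbf J}=\mathbf J_G+o_p(1)$. If their distance to $\mathcal L_M$ is $O_p(1)$ along a subsequence, it follows that along this subsequence

$$\mathcal R(\sigma)\ge\limsup\rho\big(\mathbf J_G(\mathbf m,\boldsymbol\Gamma)\big). \tag{27}$$

*Part (a), lower bound.* Fix $\beta$, and take maximizing priors in (20). Under them, $\mathbf L^T\mathbf L/M=\mathbf P+O_p(M^{-1/2})$. The matrix $\mathbf L(\mathbf L^T\mathbf L/M)^{-1/2}\mathbf P^{1/2}$ belongs to $\mathcal L_M$ and is within $O_p(1)$ of $\mathbf L$. By (27), $\mathcal R(\sigma)$ is at least the right-hand side of (20).

*Part (a), upper bound.* Fix $b$. Choose a subsequence and parameters that realize the upper limit of the worst-case risk of the KNSE. These parameters satisfy (17) for large $M$, and $\mathbf L_M^T\mathbf L_M/M\to\mathbf P$. Apply Lemma 2 with a small $\gamma$. By (i), the matrix $\mathbf P'=\mathrm E[\mathbf L^T\mathbf L]/M$ equals $\mathbf P+O(\gamma)$.

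Transform the prior by $\mathbf L\mapsto\mathbf L\mathbf P'^{-1/2}\mathbf P^{1/2}$. It is then feasible in (20) for some fixed $\beta$. The transformation changes $\mathbf m\mathbf m^T$ and $\boldsymbol\Gamma$ by $O(\gamma M)$ in nuclear norm. The map

$$\boldsymbol\Gamma\mapsto\boldsymbol\Gamma(\boldsymbol\Gamma+\mathbf G)^{-1}\boldsymbol\Gamma=\boldsymbol\Gamma-\mathbf G+\mathbf G(\boldsymbol\Gamma+\mathbf G)^{-1}\mathbf G$$

is Lipschitz in that norm, by the resolvent identity. Hence $\mathbf J_G$ changes by $O(\gamma)$.

By Theorem 2, (ii) and the uniform continuity of $\rho$, the limiting risk of the KNSE exceeds the right-hand side of (20) by at most an amount that vanishes with $\gamma$. This proves both (20) and its attainment.

*Part (b).* Take a subsequence that realizes the upper limit of the risk at $(\boldsymbol\eta_0,\mathbf L_M)$, and apply Lemma 2 with a sufficiently small tolerance $\gamma'$. The class is defined by finitely many words. By (i) and the concentration of quadratic forms, the prior probability of $\mathcal L_M$ tends to one, so (27) applies. Theorem 2 and (ii) bound the limiting risk by $\limsup\rho(\mathbf J_G)$ plus an amount that vanishes with $\gamma'$. Letting $\gamma'\to0$ completes the proof. □
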